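\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage{indentfirst}

\newtheorem{defn}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newenvironment{pf}{\par\noindent{\bf Proof.}\ \ }{\hskip .5cm\rule{2.2mm}{2.2mm}\vskip .4cm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Orth}{\mathbb{O}_m}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Quasi-normality in a suitable basis as a necessary and sufficient condition for metric subregularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quasi-normality and its directional version are sufficient conditions for metric subregularity of a system $P(x)\in\Lambda$. They depend on a basis of the image space, while metric subregularity does not. In this paper we ask whether they become necessary when the basis may be chosen, for a continuously differentiable map $P$. First we show that the answer is positive for every closed convex set $\Lambda$, with a basis constructed from first-order data. It is positive for every closed set if the sequences in the definition are restricted to nearest points. Then we show that almost every orthonormal basis will do when $\Lambda$ is a convex polyhedron, or when $\Lambda$ is convex and $P$ is affine. Moreover we determine all semialgebraic sets for which almost every orthonormal basis will do, whatever the map: they are the sets that are super-regular and have finitely many limits of normal cones at the reference point. At the vertex of the second-order cone, all orthonormal bases can fail. Finally we characterize error bounds for complementarity and Karush--Kuhn--Tucker systems.
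\end{abstract}

\section{Introduction}

This paper is concerned with the constraint system
\begin{equation}\label{GS}
P(x)\in\Lambda
\end{equation}
near a solution $\bar x$, where $P:\R^n\to\R^m$ is continuously differentiable ($C^1$) near $\bar x$ and $\Lambda\subseteq\R^m$ is closed. We keep these assumptions throughout and write
$$\bar s:=P(\bar x),\qquad A:=\nabla P(\bar x),\qquad L:=A\R^n .$$
The system is called \emph{metrically subregular} at $\bar x$ if the map $x\mapsto P(x)-\Lambda$ is metrically subregular at $(\bar x,0)$, that is, if for some $\kappa\ge0$
\begin{equation}\label{MS}
d(x,P^{-1}(\Lambda))\le\kappa\, d(P(x),\Lambda)\quad\mbox{for all $x$ near $\bar x$}.
\end{equation}
This error bound yields multiplier rules and exact penalties, and much work has gone into conditions that guarantee it.

One such condition is quasi-normality, which goes back to Hestenes \cite{Hes}. It allows nonzero abnormal multipliers, provided that none of them agrees in sign, component by component, with the constraint residuals along a sequence tending to $\bar x$. The stronger pseudo-normality is due to Bertsekas and Ozdaglar \cite{BO}. Minchenko and Tarakanov \cite{MT} derived (\ref{MS}) from quasi-normality for nonlinear programs, and Guo, Ye and Zhang \cite{GYZ} did so for general sets $\Lambda$. Bai, Ye and Zhang \cite{BYZ}, and independently Benko, \v{C}ervinka and Hoheisel \cite{BCH}, merged these notions with the directional condition of Gfrerer and Klatte \cite{GK}. They obtained directional quasi-/pseudo-normality, which are weaker and still imply (\ref{MS}). For later extensions see, e.g., \cite{BM,MY,San}.

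Directional quasi-normality is not necessary for (\ref{MS}). However, its definition in \cite{BYZ} refers to an orthogonal basis of the image space, fixed at the outset, and this choice matters. Consider the two systems
\begin{equation}\label{intro}
\left\{\begin{array}{l}x_1=0,\\ x_1x_2=0,\end{array}\right.
\qquad\qquad
\left\{\begin{array}{l}x_1+x_1x_2=0,\\ x_1-x_1x_2=0,\end{array}\right.
\end{equation}
at the origin. They differ by an orthogonal transformation and a scalar factor. The first is not directionally quasi-normal, as the multiplier $(0,1)$ and the points $(k^{-2},k^{-1})$ show. The second is quasi-normal, because its abnormal multipliers are multiples of $(1,-1)$ while its two residuals have the same sign. This suggests the following question.
\begin{quote}
\emph{Is every metrically subregular system quasi-normal in some basis? When does a basis chosen at random work?}
\end{quote}

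We are not aware of earlier work on this question. The closest result is that of Andreani, Haeser, Prado and Secchin \cite{AHPS}, who treat smooth equality and inequality constraints. They show that (\ref{MS}) is equivalent to a Polyak--\L ojasiewicz (PL) inequality for the squared infeasibility, and to the \emph{relaxed} quasinormality condition of \cite{AHSS}. Necessary dual conditions under subsmoothness assumptions were given by Zheng and Ng \cite{ZN}. For general nonconvex problems, lower bounds on local slopes, such as the PL inequality, are only sufficient for an error bound; see \cite{FHKO}.

Our purpose is to answer the question above. For every closed convex $\Lambda$, metric subregularity is equivalent to the original, unrelaxed quasi-normality in a suitable basis (Theorem \ref{thm:convex}). For an arbitrary closed $\Lambda$, it is equivalent to a nearest-point form of quasi-normality, and also to the PL inequality, in a suitable basis (Theorem \ref{thm:closed}). The PL characterization of \cite{AHPS} thus extends to all closed sets, although without a change of basis it is false already for one complementarity pair. Almost every orthonormal basis works for convex $\Lambda$ if either $P$ is affine or $\Lambda$ is polyhedral (Theorem \ref{thm:generic}). Among semialgebraic sets, we identify exactly those for which this generic converse holds for all $P$ (Theorem \ref{thm:class}).

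The rest of the paper is arranged as follows. Section 2 contains definitions and basic lemmas. Suitable bases are constructed in Section 3, and generic orthonormal bases are studied in Section 4. Section 5 treats complementarity and Karush--Kuhn--Tucker (KKT) systems.

\section{Preliminaries and preliminary results}

In this section we fix notation, define quasi-normality in an arbitrary basis and prove the lemmas shared by the later sections. Our reference for variational analysis is \cite{RW}.

We write $T_\Lambda$, $\widehat N_\Lambda$ and $N_\Lambda$ for the tangent, regular normal and limiting normal cones. The directional normal cone $N_\Lambda(\bar s;w)$ consists of all limits of vectors $\zeta^k\in\widehat N_\Lambda(\bar s+t_kw^k)$ with $t_k\downarrow0$ and $w^k\to w$. In particular $N_\Lambda(\bar s;0)=N_\Lambda(\bar s)$. The closed unit ball is $\Ball$, the polar of a cone $C$ is $C^\circ$, and $\Pi_C$ is the projection onto a closed convex set $C$. Vector inequalities are componentwise. We will use two standard facts. First,
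\begin{equation}\label{strict}
P(x)-P(z)=A(x-z)+o(\|x-z\|)\quad\mbox{as }x,z\to\bar x.
\end{equation}
Second, if $s$ is a local minimizer over $\Lambda$ of a finite convex function $f$, then by \cite[Theorem 8.15]{RW}
\begin{equation}\label{fermat}
0\in\partial f(s)+N_\Lambda(s).
\end{equation}

We identify a basis $e_1,\dots,e_m$ of $\R^m$ with the invertible matrix $E$ having these rows. Orthonormal bases form the orthogonal group $\Orth$, and ``almost every'' refers to its Haar probability measure.

\begin{defn}[Quasi-normality in a basis]\label{def:qn}
Let $E$ be a basis.
\begin{itemize}
\item[(a)] Quasi-normality holds at $\bar x$ in $E$ if there are no $\lambda\ne0$ and sequences $(x^k,s^k,\zeta^k)\to(\bar x,\bar s,\zeta)$, where $\zeta:=E^T\lambda=\sum_i\lambda_ie_i$, such that for all $k$
\begin{eqnarray}
&& A^T\zeta=0,\quad s^k\in\Lambda,\quad \zeta^k\in\widehat N_\Lambda(s^k),\label{qn1}\\
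&& \lambda_i\langle e_i,P(x^k)-s^k\rangle>0\quad\mbox{whenever }\lambda_i\ne0.\label{qn2}
\end{eqnarray}
\item[(b)] Directional quasi-normality holds at $\bar x$ in $E$ if there are no $\lambda$ and sequences as in (a) for which, in addition, $x^k=\bar x+t_ku^k$ with $t_k\downarrow0$, $u^k\to u\neq0$, $Au\in T_\Lambda(\bar s)$ and $\zeta\in N_\Lambda(\bar s;Au)$.
\end{itemize}
\end{defn}

Since $\widehat N_{E\Lambda}(Es)=E^{-T}\widehat N_\Lambda(s)$, these are the usual conditions of \cite{GYZ} and \cite[Definition 4.1]{BYZ}, written for the equivalent system $EP(x)\in E\Lambda$. Replacing $e_i$ by $-e_i$ changes neither of them. Metric subregularity is invariant under $E$, so the known sufficiency result takes the following form.

\begin{lemma}[{see \cite[Corollary 4.1]{BYZ}}]\label{lem:suff}
In any basis, quasi-normality implies directional quasi-normality, which implies metric subregularity.
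\end{lemma}

(Directional) pseudo-normality is defined by replacing (\ref{qn2}) with $\langle\zeta,P(x^k)-s^k\rangle>0$. It corresponds to the least favorable choice of basis.

\begin{prop}\label{prop:pseudo}
(Directional) pseudo-normality holds if and only if (directional) quasi-normality holds in every orthonormal basis.
\end{prop}
\begin{pf}
Summing (\ref{qn2}) over $i$ gives $\langle\zeta,P(x^k)-s^k\rangle>0$. Conversely, this inequality is (\ref{qn2}) in any orthonormal basis with $e_1=\zeta/\|\zeta\|$.
\end{pf}

To study favorable choices we need two notions concerning the set $\Lambda$.

\begin{defn}[{Super-regularity; see \cite[Proposition 4.5]{LLM}}]
The set $\Lambda$ is super-regular at $\bar s$ if for every $\epsilon>0$ there is a neighborhood $U$ of $\bar s$ such that
\begin{equation}\label{sr}
\langle\eta,a-s\rangle\le\epsilon\|\eta\|\,\|a-s\|\quad\forall a,s\in\Lambda\cap U,\ \eta\in N_\Lambda(s).
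\end{equation}
\end{defn}

Convex sets and, more generally, amenable sets are super-regular \cite[Proposition 4.9]{LLM}. We measure the distance between two closed cones by the Hausdorff distance between their intersections with $\Ball$. The closed cones then form a compact metric space, in which convergence is the usual set convergence \cite[Chapter 4]{RW}.

\begin{defn}[Cluster cones]
A cluster cone of $\Lambda$ at $\bar s$ is the limit of a convergent sequence of cones $N_\Lambda(s^k)$, where $s^k\in\Lambda$ and $s^k\to\bar s$. The family of all cluster cones is denoted by $\cN$.
\end{defn}

\begin{lemma}\label{lem:convexity}
If $\Lambda$ is super-regular at $\bar s$, then every cluster cone is convex.
\end{lemma}
\begin{pf}
Let $N=\lim N_\Lambda(s^k)$ and $\eta_1,\eta_2\in N$. Choose $\eta_j^k\in N_\Lambda(s^k)$ with $\eta_j^k\to\eta_j$, and put $\eta^k:=\eta_1^k+\eta_2^k$. By (\ref{sr}) there are $\epsilon_k\to0$ such that $s^k$ is a local minimizer over $\Lambda$ of $a\mapsto\epsilon_k\|a-s^k\|-\langle\eta^k,a\rangle$. Hence $\eta^k\in N_\Lambda(s^k)+\epsilon_k\Ball$ by (\ref{fermat}), and so $\eta_1+\eta_2\in N$.
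\end{pf}

The next lemma shows that under metric subregularity and super-regularity, quasi-normality can fail only if the multiplier and the limiting direction of the residual have disjoint supports. Its first step, comparison with a nearest feasible point, is a familiar one in necessity proofs (cf.\ \cite{ZN}).

\begin{lemma}\label{lem:reduction}
Suppose that (\ref{MS}) holds and that $\Lambda$ is super-regular at $\bar s$. Let $\lambda$, $\zeta$ and $(x^k,s^k,\zeta^k)$ be as in Definition \ref{def:qn}(a). Then the sequence $(P(x^k)-s^k)/\|P(x^k)-s^k\|$ has a cluster point $v$ such that, for some $N\in\cN$,
\begin{itemize}
\item[(i)] $v\in L+\spn(\Lambda-\bar s)$;
\item[(ii)] $\zeta\in N\cap L^\perp$ and $v\in(N\cap L^\perp)^\circ$;
\item[(iii)] $\lambda_i\langle e_i,v\rangle=0$ for $i=1,\dots,m$.
\end{itemize}
\end{lemma}
\begin{pf}
Put $t_k:=\|P(x^k)-s^k\|$, which is positive by (\ref{qn2}) and tends to zero. By (\ref{MS}), for large $k$ there is $z^k$ with $P(z^k)\in\Lambda$ and $\|x^k-z^k\|\le\kappa t_k$. Passing to a subsequence we may assume that
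$$\frac{P(x^k)-s^k}{t_k}\to v,\qquad \frac{x^k-z^k}{t_k}\to u,\qquad N_\Lambda(s^k)\to N.$$
Then $\zeta\in N\cap L^\perp$. By (\ref{strict}),
$$\frac{P(z^k)-s^k}{t_k}\to w:=v-Au .$$
Both $P(z^k)$ and $s^k$ lie in $\Lambda$, so $w\in\spn(\Lambda-\bar s)$, which proves (i).

Given $\eta\in N$, take $\eta^k\in N_\Lambda(s^k)$ with $\eta^k\to\eta$. Applying (\ref{sr}) with $a=P(z^k)$ and $s=s^k$, dividing by $t_k$ and letting $k\to\infty$ and then $\epsilon\downarrow0$, we get $\langle\eta,w\rangle\le0$. If also $\eta\in L^\perp$, then $\langle\eta,v\rangle=\langle\eta,w\rangle\le0$. This proves (ii).

Finally $\sum_i\lambda_i\langle e_i,v\rangle=\langle\zeta,v\rangle\le0$ by (ii), and each term is nonnegative by (\ref{qn2}). This proves (iii).
\end{pf}

For a closed convex cone $C\subseteq\R^m$ we define
$$\cB(C):=\{Q\in\Orth\mid \exists\mbox{ unit vectors }\zeta\in C,\ v\in C^\circ\mbox{ with }(Q\zeta)_i(Qv)_i=0\ \forall i\}.$$
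The following lemma is a form of a known fact of integral geometry, namely that a random subspace touches a convex cone with probability zero (cf.\ \cite{SW}). We include a direct proof.

\begin{lemma}\label{lem:cone}
The set $\cB(C)$ is closed and has measure zero.
\end{lemma}
\begin{pf}
Closedness follows from compactness of the unit sphere. The set is empty if $m=1$, so let $m\ge2$. Let $V$ be the manifold of orthonormal pairs $(\zeta,v)$, with the distance $\max\{\|\zeta-\zeta'\|,\|v-v'\|\}$. For $0<\epsilon<1$ take a maximal $\epsilon$-separated subset $Z_\epsilon$ of $V\cap(C\times C^\circ)$.

We first bound the size of $Z_\epsilon$. Consider the points $y=\alpha\zeta+\beta v$ with $(\zeta,v)\in Z_\epsilon$ and $\alpha,\beta\in[1,2]\cap(1+\epsilon\mathbb Z)$. By Moreau's decomposition, $\Pi_Cy=\alpha\zeta$ and $\Pi_{C^\circ}y=\beta v$. Projections are nonexpansive, so two such points satisfy
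$$\|y-y'\|^2\ge\|\alpha\zeta-\alpha'\zeta'\|^2=(\alpha-\alpha')^2+\alpha\alpha'\|\zeta-\zeta'\|^2,$$
and likewise with $\beta,v$ in place of $\alpha,\zeta$. We have thus found at least $\epsilon^{-2}|Z_\epsilon|$ points of $3\Ball$ that are $\epsilon$-separated. Hence $|Z_\epsilon|=O(\epsilon^{2-m})$.

Let $V_0\subseteq V$ be the set of pairs with disjoint supports. It is a finite union of products of spheres $S^{r-1}\times S^{m-r-1}$, which are compact submanifolds of dimension $m-2$. As $\dim V=2m-3$, the $\epsilon$-neighborhood of $V_0$ has invariant measure $O(\epsilon^{m-1})$. If $Q\in\cB(C)$, then $(Q\zeta,Qv)$ lies in this neighborhood for some $(\zeta,v)\in Z_\epsilon$. For each fixed pair, $(Q\zeta,Qv)$ is uniformly distributed on $V$. Therefore the measure of $\cB(C)$ is $O(\epsilon^{2-m}\epsilon^{m-1})=O(\epsilon)$, and we let $\epsilon\downarrow0$.
\end{pf}

\section{Quasi-normality in a suitable basis}

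In this section we construct bases in which metric subregularity forces quasi-normality. We begin with convex sets, and denote the cone of abnormal multipliers by
$$K:=N_\Lambda(\bar s)\cap L^\perp .$$

\begin{thm}\label{thm:convex}
Let $\Lambda$ be closed and convex. There is a basis $E$, depending only on $L$ and $T_\Lambda(\bar s)$, such that the following statements are equivalent:
\begin{itemize}
\item[(i)] the system (\ref{GS}) is metrically subregular at $\bar x$;
\item[(ii)] quasi-normality holds at $\bar x$ in $E$;
\item[(iii)] directional quasi-normality holds at $\bar x$ in some basis.
\end{itemize}
\end{thm}
\begin{pf}
By Lemma \ref{lem:suff}, (ii)$\Rightarrow$(iii)$\Rightarrow$(i) for any $E$. We construct $E$ so that (i)$\Rightarrow$(ii). Put
$$W:=L+\spn(\Lambda-\bar s)=L+\spn T_\Lambda(\bar s),\qquad r:=\dim W.$$
If $r=0$, no unit vector satisfies Lemma \ref{lem:reduction}(i), and any basis works. Let $r\ge1$.

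By convexity of $\Lambda$ we have $K\cap(-K)=W^\perp$. Hence $K_0:=K\cap W$ is a pointed closed convex cone and $\Pi_WK=K_0$. The dual cone of $K_0$ in $W$ has nonempty interior, so $W$ has a basis $b_1,\dots,b_r$ with $\langle b_j,y\rangle\ge0$ for all $y\in K_0$ and all $j$. Define $w_1,\dots,w_m\in W$ by
$$\langle b_j,w_i\rangle=(-i)^{j-1},\qquad j=1,\dots,r,\quad i=1,\dots,m.$$
By the Vandermonde determinant, any $r$ of the vectors $w_i$ form a basis of $W$. We claim that
\begin{equation}\label{miss}
K_0\cap\spn\{w_i\mid i\in J\}=\{0\}\quad\mbox{whenever }|J|\le r-1.
\end{equation}
It suffices to take $|J|=r-1$. Then $\prod_{i\in J}(t+i)=\sum_{j=1}^rc_jt^{j-1}$ with all $c_j>0$. The vector $b:=\sum_jc_jb_j$ satisfies $\langle b,w_i\rangle=0$ for $i\in J$, and $\langle b,y\rangle>0$ for $0\ne y\in K_0$. This proves (\ref{miss}).

Let $f_1=\dots=f_r=0$, let $f_{r+1},\dots,f_m$ be a basis of $W^\perp$, and put $e_i:=w_i+f_i$. These vectors form a basis $E$ of $\R^m$.

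Suppose that (i) holds and that quasi-normality fails in $E$ with the multiplier $\lambda$. Let $J:=\{i\mid\lambda_i\neq0\}$. Lemma \ref{lem:reduction} gives a unit vector $v\in W$ with $\langle w_i,v\rangle=\langle e_i,v\rangle=0$ for $i\in J$. Hence $|J|\le r-1$, and the vectors $w_i$, $i\in J$, are linearly independent. Since $\zeta=E^T\lambda\in K$, we obtain
$$0\neq\sum_{i\in J}\lambda_iw_i=\Pi_W\zeta\in K_0,$$
which contradicts (\ref{miss}).
\end{pf}

Examples \ref{ex:soc} and \ref{ex:cusp} below show that $E$ cannot always be taken orthonormal, and that convexity cannot be weakened to super-regularity. What goes wrong for nonconvex sets is that the point $s^k$ in Definition \ref{def:qn} need not be related to $P(x^k)$. We therefore consider the following variant, where
$$\Pi^E_\Lambda(y):=\mathop{\rm argmin}_{s\in\Lambda}\|E(y-s)\|.$$

\begin{defn}[Proximal quasi-normality and the PL inequality]\label{def:prox}
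Let $E$ be a basis.
\begin{itemize}
\item[(a)] Proximal quasi-normality holds at $\bar x$ in $E$ if there are no $\lambda$ and sequences as in Definition \ref{def:qn}(a) with $s^k\in\Pi^E_\Lambda(P(x^k))$ for all $k$.
\item[(b)] The PL inequality holds at $\bar x$ in $E$ if there is $\mu>0$ such that
$$\|\nabla P(x)^TE^TE(P(x)-s)\|\ge\mu\|E(P(x)-s)\|$$
for all $x$ near $\bar x$ and all $s\in\Pi_\Lambda^E(P(x))$.
\end{itemize}
\end{defn}

For equality and inequality constraints in the standard basis, (a) is exactly classical quasi-normality, and (b) is the PL inequality for the squared infeasibility. The sufficiency of (a) for metric subregularity is implicit in the proof of \cite[Theorem 3.2]{BCH}, where nearest points arise. Our concern is its necessity. For $\rho>0$ define
$$S_\rho:=\Pi_L+\rho\,\Pi_{L^\perp}.$$
Weighted metrics on the product of the domain and the image space are common in slope criteria; see, e.g., \cite{Iof}. Here the weight acts inside the image space. For large $\rho$ it forces nearest-point residuals to be almost parallel to $L$.

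\begin{lemma}\label{lem:angle}
Suppose that (\ref{MS}) holds, and let $\rho>c:=\kappa\|A\|$. Let $x^k\to\bar x$ with $P(x^k)\notin\Lambda$, let $s^k\in\Pi_\Lambda^{S_\rho}(P(x^k))$, and suppose that
$$\frac{P(x^k)-s^k}{\|P(x^k)-s^k\|}\to v=p+q,\qquad p\in L,\ q\in L^\perp.$$
Then $p\ne0$ and
\begin{equation}\label{angle}
d\Big(\frac{S_\rho v}{\|S_\rho v\|},L\Big)\le\frac{2c\rho}{\rho^2-c^2}.
\end{equation}
\end{lemma}
\begin{pf}
Put $t_k:=\|P(x^k)-s^k\|$. Comparing $s^k$ with $\bar s$ shows that $t_k\to0$. Choose $u$ with $Au=p$ and let $y^k:=x^k-t_ku$. By (\ref{strict}), $P(y^k)-s^k=t_kq+o(t_k)$. Applying (\ref{MS}) at the shifted point $y^k$, we find $z^k$ with
$$P(z^k)\in\Lambda,\qquad \|y^k-z^k\|\le\kappa t_k\|q\|+o(t_k).$$
By (\ref{strict}) again,
$$P(x^k)-P(z^k)=t_kp+A(y^k-z^k)+o(t_k).$$
The first two terms on the right lie in $L$, where $S_\rho$ is the identity. Since $s^k$ is a nearest point,
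$$\|S_\rho(P(x^k)-s^k)\|\le\|S_\rho(P(x^k)-P(z^k))\|\le t_k(\|p\|+c\|q\|)+o(t_k).$$
In the limit, $\|p\|^2+\rho^2\|q\|^2\le(\|p\|+c\|q\|)^2$, and so $(\rho^2-c^2)\|q\|\le2c\|p\|$. As $v\ne0$, this gives $p\neq0$. The left side of (\ref{angle}) is at most $\rho\|q\|/\|p\|$, and (\ref{angle}) follows.
\end{pf}

\begin{thm}\label{thm:closed}
Let $\Lambda$ be any closed set. The following statements are equivalent:
\begin{itemize}
\item[(i)] the system (\ref{GS}) is metrically subregular at $\bar x$;
\item[(ii)] proximal quasi-normality holds at $\bar x$ in some basis;
\item[(iii)] the PL inequality holds at $\bar x$ in some basis.
\end{itemize}
More precisely, suppose that (\ref{MS}) holds. Then for each $Q\in\Orth\setminus\cB(L^\perp)$, proximal quasi-normality holds in $QS_\rho$ for all large $\rho$. The PL inequality holds in $S_\rho$ for every $\rho>\kappa\|A\|$.
\end{thm}
\begin{pf}
(i)$\Rightarrow$(ii). Fix $Q\in\Orth\setminus\cB(L^\perp)$, which exists by Lemma \ref{lem:cone}. Let $D$ be the set of unit vectors $y$ for which some unit vector $\eta\in L^\perp$ satisfies $(Q\eta)_i(Qy)_i\ge0$ for all $i$. This set is compact. It does not meet $L$, since for $y\in L$ these products add up to zero and would all have to vanish. Hence there is $\delta>0$ with $d(y,L)\ge\delta$ for all $y\in D$. Take $\rho>\kappa\|A\|$ so large that the right side of (\ref{angle}) is less than $\delta$, and let $E:=QS_\rho$. Note that $\Pi^E_\Lambda=\Pi_\Lambda^{S_\rho}$.

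Suppose that proximal quasi-normality fails in $E$ with the multiplier $\lambda$. Along a subsequence the normalized residuals converge to some $v$. From $S_\rho Q^T\lambda=\zeta\in L^\perp$ we get $Q^T\lambda\in L^\perp$, and (\ref{qn2}) gives $\lambda_i(QS_\rho v)_i\ge0$ for all $i$. Thus $S_\rho v/\|S_\rho v\|\in D$, which contradicts (\ref{angle}).

(ii)$\Rightarrow$(iii). Suppose that the PL inequality fails in $E$. Then there are $x^k\to\bar x$ with $P(x^k)\notin\Lambda$ and $s^k\in\Pi_\Lambda^E(P(x^k))$ such that
\begin{equation}\label{plfail}
v^k:=\frac{P(x^k)-s^k}{\|P(x^k)-s^k\|}\to v,\qquad A^TE^TEv=0 .
\end{equation}
As $s^k$ minimizes $\|E(P(x^k)-\cdot)\|^2$ over $\Lambda$, we have $s^k\to\bar s$ and $\zeta^k:=E^TEv^k\in\widehat N_\Lambda(s^k)$. With $\lambda:=Ev$, conditions (\ref{qn1}) and (\ref{qn2}) hold for large $k$. So proximal quasi-normality fails in $E$.

(iii)$\Rightarrow$(i). This is the standard consequence of Ekeland's principle. Replacing $(P,\Lambda)$ by $(EP,E\Lambda)$, we may assume that $E$ is the identity. If (i) fails, then by \cite[Lemma 3.1]{BCH} there are infeasible points $x^k\to\bar x$ and limiting subgradients $\xi^k\to0$ of $d(P(\cdot),\Lambda)$ at $x^k$. By \cite[Example 8.53 and Theorem 10.6]{RW},
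$$\xi^k=\nabla P(x^k)^T\frac{P(x^k)-s^k}{\|P(x^k)-s^k\|}$$
for some nearest point $s^k$ to $P(x^k)$ in $\Lambda$. This contradicts the PL inequality.

Finally let (\ref{MS}) hold and $\rho>\kappa\|A\|$. If the PL inequality failed in $S_\rho$, then (\ref{plfail}) would give $0=A^TS_\rho^2v=A^T\Pi_Lv$. Hence $\Pi_Lv=0$, contrary to Lemma \ref{lem:angle}.
\end{pf}

\begin{remark}
If $\Lambda$ is super-regular at $\bar s$, then (\ref{MS}) implies the PL inequality in every basis. Indeed, Lemma \ref{lem:reduction}(iii) applied to (\ref{plfail}) with $\lambda=Ev$ would give $Ev=0$. This contains the equivalence of the error bound and the PL inequality in \cite{AHPS}. For general sets the rescaling is needed; see Example \ref{ex:cs}.
\end{remark}

\section{Quasi-normality in almost every orthonormal basis}

The bases of the previous section are adapted to the system. In this section we determine when a random orthonormal basis serves equally well. We start with sufficient conditions.

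\begin{thm}\label{thm:generic}
Suppose that one of the following conditions holds:
\begin{itemize}
\item[(a)] $\Lambda$ is super-regular at $\bar s$ and has finitely many cluster cones at $\bar s$;
\item[(b)] $\Lambda$ is convex and $P$ is affine.
\end{itemize}
Then there is an open set $\mathcal G\subseteq\Orth$ of full measure, depending only on $\Lambda$, $\bar s$ and $L$, with the following property. For each $E\in\mathcal G$, metric subregularity, quasi-normality in $E$ and directional quasi-normality in $E$ are equivalent at $\bar x$.
\end{thm}
\begin{pf}
Let $\mathcal G$ be the complement of $\bigcup_{N\in\cN}\cB(N\cap L^\perp)$ in case (a), and of $\cB(K)$ in case (b). By Lemmas \ref{lem:convexity} and \ref{lem:cone} it is open and has full measure. In view of Lemma \ref{lem:suff}, it suffices to show that if (\ref{MS}) holds and quasi-normality fails in $E\in\Orth$, then $E\notin\mathcal G$. Take $\zeta$, $v$ and $N$ from Lemma \ref{lem:reduction}. Since $\lambda=E\zeta$, we have $(E\zeta)_i(Ev)_i=0$ for all $i$.

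\emph{Case} (a). Lemma \ref{lem:reduction}(ii) gives $E\in\cB(N\cap L^\perp)$.

\emph{Case} (b). Here $P(x^k)-\bar s\in L$, so every $\eta\in K$ satisfies
$$\langle\eta,P(x^k)-s^k\rangle=\langle\eta,\bar s-s^k\rangle\ge0.$$
Hence $-v\in K^\circ$. As $\zeta\in K$, we get $E\in\cB(K)$.
\end{pf}

Condition (b) covers linear matrix inequalities and linear second-order cone constraints. Condition (a) holds for a convex polyhedron, whose cluster cones are faces of $N_\Lambda(\bar s)$. By the change-of-coordinates formula for normal cones, it also holds for the inverse image of a convex polyhedron under a $C^1$ submersion, and so for $C^1$ manifolds. If $P$ is affine and $\Lambda$ is also polyhedral, then pseudo-normality holds by \cite[Proposition 4.2]{BYZ}, and every basis works.

For polyhedra, and hence for all nonlinear programs, good bases can be recognized by linear algebra.

\begin{cor}\label{cor:poly}
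Let $\Lambda$ be a convex polyhedron. For each nonzero face $F$ of $K$, let $B_F$ be a matrix whose columns form a basis of $\spn F$. Let $E\in\Orth$ be such that all maximal minors of all the matrices $EB_F$ are nonzero. Then (\ref{GS}) is metrically subregular at $\bar x$ if and only if quasi-normality holds at $\bar x$ in $E$.
\end{cor}
\begin{pf}
Suppose that (\ref{MS}) holds and quasi-normality fails in $E$. Take $\zeta,v,N$ from Lemma \ref{lem:reduction}. The cone $N\cap L^\perp$ is a face of $K$, and so is the face $F$ of $N\cap L^\perp$ that has $\zeta$ in its relative interior. From $v\in F^\circ$ and $\langle\zeta,v\rangle=0$ we get $v\perp F$, that is, $(EB_F)^TEv=0$.

Let $r:=\dim F$. Any $r$ rows of $EB_F$ are linearly independent, so the nonzero vector $E\zeta$ in its range has at most $r-1$ zero entries. Then $Ev$ has at most $r-1$ nonzero entries, and $(EB_F)^TEv=0$ forces $v=0$, a contradiction. The converse is Lemma \ref{lem:suff}.
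\end{pf}

For the first system in (\ref{intro}) we have $K=\{0\}\times\R$. It therefore becomes quasi-normal after a rotation by any angle that is not a multiple of $\pi/2$.

We now show that condition (a) of Theorem \ref{thm:generic} cannot be weakened for semialgebraic sets. The test systems come from the following maps.

\begin{defn}
A flat parametrization of $\Lambda$ at $\bar s$ is a $C^1$ map $P$, defined near $0\in\R^n$ and with values in $\Lambda$, such that
\begin{itemize}
\item[(i)] $P(0)=\bar s$, $\nabla P(0)=0$, and $P$ does not depend on $x_n$;
\item[(ii)] for every sequence $a^k\to\bar s$ in $\Lambda$ there are $x^k\to0$ with $P(x^k)=a^k$ for large $k$.
\end{itemize}
\end{defn}

For such a map every point near $0$ is feasible, so (\ref{GS}) is metrically subregular at $\bar x=0$.

\begin{lemma}\label{lem:sa}
Let $\Lambda$ be closed and semialgebraic. Then it has a flat parametrization at $\bar s$, and $\cN$ has finitely many connected components.
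\end{lemma}
\begin{pf}
By the theorem of Ohmoto and Shiota \cite[Theorem 1.1]{OS}, there are a locally finite simplicial complex, with underlying set $\Delta\subseteq\R^\ell$, and a homeomorphism $f:\Delta\to\Lambda$ that is the restriction of a $C^1$ map. We may assume that $f(0)=\bar s$. Near $0$ the set $\Delta$ coincides with a finite union of cones $B_j\R^q_+$, where the $B_j$ are $\ell\times q$ matrices. Choose smooth functions $\phi_j:\R\to\R_+$ with $\phi_j(0)=0$ such that the sets $\{\phi_j>0\}$ are pairwise disjoint and each has $0$ in its closure. Put
$$g(\tau,y):=\sum_j\phi_j(\tau)B_j(y_1^2,\dots,y_q^2)^T .$$
At most one term is nonzero, so $g$ takes values in $\Delta$ near the origin. Also $g(0)=0$ and $\nabla g(0)=0$. By Carath\'eodory's theorem, $B_j$ maps each neighborhood of $0$ in $\R^q_+$ onto a neighborhood of $0$ in $B_j\R_+^q$. Fixing for each $j$ a small $\tau$ with $\phi_j(\tau)>0$, we see that the image under $g$ of any neighborhood of the origin contains a neighborhood of $0$ in $\Delta$. Hence $P(\tau,y,t):=f(g(\tau,y))$ is a flat parametrization.

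For the second assertion we use Hardt's theorem \cite[Theorem 9.3.2]{BCR}: a continuous semialgebraic map is topologically trivial over each piece of some finite semialgebraic partition of its target. Apply it to the projection onto $\Lambda$ of the semialgebraic set $\{(s,\eta)\mid s\in\Lambda,\ \eta\in N_\Lambda(s)\cap\Ball\}$. The fibers are compact, so $s\mapsto N_\Lambda(s)$ is continuous on each piece $\Lambda_j$ of the resulting partition. By the same theorem, the total number of connected components of the sets $\Lambda_j\cap(\bar s+\epsilon\Ball)$ has a bound $\nu$ independent of $\epsilon$. Therefore each compact set
$$\cN_\epsilon:={\rm cl}\,\{N_\Lambda(s)\mid s\in\Lambda\cap(\bar s+\epsilon\Ball)\}$$
has at most $\nu$ components. These sets decrease to $\cN$ as $\epsilon\downarrow0$. If $\cN$ had more than $\nu$ components, it would be covered by $\nu+1$ disjoint open sets, each meeting it. These would cover $\cN_\epsilon$ for small $\epsilon$, which is impossible.
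\end{pf}

The next lemma gives two ways in which a basis can fail. The second shows that cluster cones which vary continuously are an obstruction.

\begin{lemma}\label{lem:fail}
Let $P$ be a flat parametrization of $\Lambda$ at $\bar s$, let $E$ be a basis and let $C_E:=E^T\R^m_+$. Directional quasi-normality fails at $0$ in $E$ in each of the following cases:
\begin{itemize}
\item[(a)] there are $a^k,s^k\to\bar s$ in $\Lambda$ and $\zeta^k\in N_\Lambda(s^k)$ such that $\zeta^k\to\zeta\in C_E\setminus\{0\}$ and $E(a^k-s^k)>0$ for all $k$;
\item[(b)] some connected subset of $\cN$ contains a cone that meets $C_E\setminus\{0\}$ and a cone that does not.
\end{itemize}
\end{lemma}
\begin{pf}
(a) The inequalities are strict, so after a small perturbation of $(s^k,\zeta^k)$ we may assume that $\zeta^k\in\widehat N_\Lambda(s^k)$. Write $a^k=P(z^k)$ with $z^k\to0$, and choose $t_k\downarrow0$ with $z^k/t_k\to0$. Let $u:=(0,\dots,0,1)$ and $u^k:=u+z^k/t_k$. Then $P(t_ku^k)=a^k$, $Au=0$ and $\zeta\in N_\Lambda(\bar s)=N_\Lambda(\bar s;Au)$. As $A=0$ and $\zeta=E^T\lambda$ with $0\ne\lambda\ge0$, conditions (\ref{qn1}) and (\ref{qn2}) hold with $x^k=t_ku^k$.

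(b) Let $\mathcal C$ be the connected subset, and let $\mathcal U$ be the set of closed cones $N$ with $N\cap C_E=\{0\}$. The set $\mathcal U$ is open, so the nonempty proper subset $\mathcal C\cap\mathcal U$ of $\mathcal C$ is not closed in $\mathcal C$. Thus some $N_*\in\mathcal C\setminus\mathcal U$ is a limit of cluster cones lying in $\mathcal U$. Each of these is in turn a limit of normal cones. Since $\mathcal U$ is open, a diagonal choice gives $s^k\to\bar s$ in $\Lambda$ with
$$N_\Lambda(s^k)\cap C_E=\{0\},\qquad N_\Lambda(s^k)\to N_* .$$
Take $0\ne\zeta\in N_*\cap C_E$ and $\zeta^k\in N_\Lambda(s^k)$ with $\zeta^k\to\zeta$. The point $s^k$ is not a local minimizer over $\Lambda$ of $a\mapsto\max_i\langle e_i,s^k-a\rangle$, because otherwise (\ref{fermat}) would place a convex combination of the $e_i$ in $N_\Lambda(s^k)$. So there is $a^k\in\Lambda$ with $\|a^k-s^k\|\le1/k$ and $E(a^k-s^k)>0$, and (a) applies.
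\end{pf}

\begin{thm}\label{thm:class}
Let $\Lambda$ be a closed semialgebraic set and $\bar s\in\Lambda$. Consider all systems $P(x)\in\Lambda$, in any number of variables, such that $P$ is $C^1$, $P(\bar x)=\bar s$ and metric subregularity holds at $\bar x$. The following statements are equivalent:
\begin{itemize}
\item[(i)] $\Lambda$ is super-regular at $\bar s$ and has finitely many cluster cones at $\bar s$;
\item[(ii)] each such system is quasi-normal at $\bar x$ in almost every orthonormal basis;
\item[(iii)] each such system is directionally quasi-normal at $\bar x$ in a dense set of orthonormal bases.
\end{itemize}
\end{thm}
\begin{pf}
Theorem \ref{thm:generic} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Suppose that (i) fails, and let $P$ be a flat parametrization given by Lemma \ref{lem:sa}. For vectors $\eta,h$ with $\langle\eta,h\rangle>0$, consider the open set
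$$\mathcal O(\eta,h):=\{E\in\Orth\mid E\eta>0,\ Eh>0\}.$$
It is nonempty, since every angle in $[0,\pi/2)$ occurs between two vectors of the open positive orthant. We show that directional quasi-normality fails throughout one of these sets, which disproves (iii).

\emph{Case} (1) ($\Lambda$ is not super-regular at $\bar s$.) There are $\epsilon>0$, points $a^k,s^k\to\bar s$ in $\Lambda$ and unit vectors $\eta^k\in N_\Lambda(s^k)$ with $\langle\eta^k,a^k-s^k\rangle>\epsilon\|a^k-s^k\|$. Along a subsequence, $\eta^k\to\eta$ and $(a^k-s^k)/\|a^k-s^k\|\to h$, where $\langle\eta,h\rangle\ge\epsilon$. For $E\in\mathcal O(\eta,h)$ we have $\eta=E^TE\eta\in C_E$, and $E(a^k-s^k)>0$ for large $k$. So Lemma \ref{lem:fail}(a) applies.

\emph{Case} (2) ($\Lambda$ is super-regular at $\bar s$ and $\cN$ is infinite.) By Lemma \ref{lem:sa} some component of $\cN$ contains two distinct cones $N_0,N_1$. We may assume that there is $\eta\in N_1\setminus N_0$. The cone $N_0$ is convex by Lemma \ref{lem:convexity}, so some $h\in N_0^\circ$ satisfies $\langle\eta,h\rangle>0$. Let $E\in\mathcal O(\eta,h)$. Then $0\neq\eta\in N_1\cap C_E$. On the other hand $\langle h,E^T\lambda\rangle=\langle Eh,\lambda\rangle>0$ for $0\ne\lambda\ge0$, so $N_0\cap C_E=\{0\}$. Hence Lemma \ref{lem:fail}(b) applies.
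\end{pf}

At the vertex of a cone the criterion reduces to polyhedrality.

\begin{cor}\label{cor:cone}
Let $\Lambda$ be a closed semialgebraic cone and $\bar s=0$. The statements of Theorem \ref{thm:class} hold if and only if $\Lambda$ is a convex polyhedral cone.
\end{cor}
\begin{pf}
Convex polyhedra satisfy (i). Conversely, let (i) hold. By scaling, (\ref{sr}) holds for all $a,s\in\Lambda$ and all $\epsilon>0$, hence with $\epsilon=0$. If $y\notin\Lambda$ and $s$ is a nearest point of $\Lambda$, the normal $y-s$ therefore separates $y$ strictly from $\Lambda$. So $\Lambda$ is convex.

Again by scaling, each cone $N_\Lambda(s)=\Lambda^\circ\cap s^\perp$ with $s\in\Lambda$ is a cluster cone. Thus $\Lambda^\circ$ has finitely many exposed faces. Every relative boundary point of $\Lambda^\circ$ lies in a proper exposed face, so $\Lambda^\circ$ is cut out of its span by one inequality for each such face. Hence $\Lambda^\circ$ is polyhedral, and so is $\Lambda$.
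\end{pf}

The following two examples show the limits of Theorem \ref{thm:convex}.

\begin{example}[A convex set for which every orthonormal basis fails]\label{ex:soc}
Let $m\ge3$ and let $\Lambda:=\{(a,b)\in\R\times\R^{m-1}\mid \|b\|\le a\}$ be the second-order cone. The map
$$P(\tau,y,t):=(\tau^2+\|y\|^2,\ 2\tau y)$$
has image $\Lambda$, and its first component is $\|(\tau,y)\|^2$. So it is a flat parametrization at $\bar s=0$. The normal cones at nonzero boundary points are the extreme rays of $-\Lambda$, and they form a connected subset of $\cN$.

Let $E\in\Orth$. After changing the signs of some $e_i$, the cone $C_E$ contains one of these rays. If it contained all of them, then $-\Lambda\subseteq C_E$. Both cones are self-dual, so they would coincide, which is impossible since $\Lambda$ is not polyhedral. By Lemma \ref{lem:fail}(b), directional quasi-normality fails in $E$. Nevertheless, by Theorem \ref{thm:convex} the system is quasi-normal in some nonorthonormal basis.
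\end{example}

\begin{example}[A super-regular set for which every basis fails]\label{ex:cusp}
Let $\Lambda:=\{(a,b)\in\R\times\R^2\mid\|b\|\le a^2\}$ and $\bar s=0$. The nonzero normals to $\Lambda$ are the positive multiples of $(-2a,\omega)$ at the points $(a,a^2\omega)$, where $\|\omega\|=1$. For $(a',b')\in\Lambda$,
$$\langle(-2a,\omega),(a'-a,\,b'-a^2\omega)\rangle\le(a'-a)^2,$$
so $\Lambda$ is super-regular at $0$. The rays $\R_+(0,\omega)$ form a connected subset of $\cN$. For any basis $E$, after sign changes, $C_E$ contains one of these rays, and being pointed it does not contain the opposite one. By Lemmas \ref{lem:sa} and \ref{lem:fail}(b), there is a metrically subregular system $P(x)\in\Lambda$ that is directionally quasi-normal in no basis.
\end{example}

For closed convex $\Lambda$, the results obtained so far can be collected as follows:
\begin{eqnarray*}
\mbox{pseudo-normality}&\Longleftrightarrow&\mbox{quasi-normality in every orthonormal basis}\\
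&\Longrightarrow&\mbox{quasi-normality in almost every orthonormal basis}\\
&\Longrightarrow&\mbox{(directional) quasi-normality in some basis}\\
&\Longleftrightarrow&\mbox{metric subregularity}.
\end{eqnarray*}
The two one-way implications are strict, by (\ref{intro}) and Example \ref{ex:soc}. The second becomes an equivalence when $P$ is affine or $\Lambda$ is polyhedral.

\section{Applications to complementarity and KKT systems}

In this section we specialize our results to the two classes of systems for which sufficient conditions were derived in \cite[Section 5]{BYZ}. Consider first
$$\mbox{(CS)}\qquad H(x)=0,\qquad 0\le\Phi(x)\perp\Psi(x)\ge0,$$
with $C^1$ maps $H:\R^n\to\R^r$ and $\Phi,\Psi:\R^n\to\R^l$. This is (\ref{GS}) with
$$P:=(H,\Phi_1,\Psi_1,\dots,\Phi_l,\Psi_l),\quad\Lambda:=\{0\}^r\times\Omega^l,\quad\Omega:=\{(a,b)\in\R^2_+\mid ab=0\}.$$
Since $|\min\{a,b\}|\le d((a,b),\Omega)\le\sqrt2\,|\min\{a,b\}|$, metric subregularity at a solution $\bar x$ amounts to the existence of $\alpha>0$ with
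\begin{equation}\label{eb}
d(x,P^{-1}(\Lambda))\le\alpha\big(\|H(x)\|+\|\min\{\Phi(x),\Psi(x)\}\|\big)\quad\mbox{for all $x$ near $\bar x$}.
\end{equation}

\begin{cor}\label{cor:cs}
Let $\bar x$ solve (CS). The error bound (\ref{eb}) is equivalent to each of the following conditions:
\begin{itemize}
\item[(i)] proximal quasi-normality holds at $\bar x$ in some basis;
\item[(ii)] the PL inequality holds at $\bar x$ in $S_\rho$ for all large $\rho$.
\end{itemize}
If $\Phi(\bar x)+\Psi(\bar x)>0$, it is also equivalent to quasi-normality in almost every orthonormal basis.
\end{cor}
\begin{pf}
The first assertion follows from Theorem \ref{thm:closed}. Under strict complementarity $\Lambda$ coincides with a subspace near $\bar s$, so Theorem \ref{thm:generic}(a) applies.
\end{pf}

Without strict complementarity, orthonormal bases do not suffice for any of these conditions.

\begin{example}[The error bound holds but the Euclidean PL inequality fails]\label{ex:cs}
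Let $\bar x=0\in\R^2$ and
$$H(x)=x_1,\qquad\Phi(x)=x_1+x_2^2,\qquad\Psi(x)=-2x_1.$$
The solution set is $\{x\mid x_1=0\}$, so (\ref{MS}) holds with $\kappa=1$. Here $L=\R(1,1,-2)$ and $\|A\|=\sqrt6$. Let $t_k\downarrow0$ and $x^k:=(-t_k^2/2,\,t_k)$. Then $P(x^k)=t_k^2(-\frac12,\frac12,1)$, whose nearest point in $\Lambda$ is $s^k=(0,0,t_k^2)$. With $\zeta:=(-1,1,0)$ we have
$$P(x^k)-s^k=\tfrac12t_k^2\zeta,\qquad\zeta\in\widehat N_\Lambda(s^k)\cap L^\perp,\qquad\nabla P(x^k)^T\zeta=(0,2t_k)\to0 .$$
Also $x^k/t_k\to u=(0,1)$ and $Au=0$. Hence directional quasi-normality, proximal quasi-normality and the PL inequality all fail in every orthonormal basis. By Theorem \ref{thm:closed}, the PL inequality holds in $S_\rho$ for every $\rho>\sqrt6$.
\end{example}

We now turn to the problem of minimizing $f(x)$ subject to $g(x)\le0$ and $h(x)=0$, with twice continuously differentiable data and Lagrangian $\mathscr L(x,y,z):=f(x)+y^Tg(x)+z^Th(x)$. Its KKT system is (CS) in the variables $(x,y,z)$, with
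$$H:=(\nabla_x\mathscr L,\,h),\qquad\Phi:=-g,\qquad\Psi:=y.$$
Corollary \ref{cor:cs} therefore characterizes the error bound for the distance to the set of KKT triples. No constraint qualification, second-order sufficient condition or noncriticality of the multiplier is assumed.

When there are no inequality constraints, $\Lambda=\{0\}$ and $K$ is the kernel of the symmetric matrix $\nabla^2\mathscr L(\bar x,\bar z)$, the derivatives being taken in $(x,z)$. Corollary \ref{cor:poly} then takes the following form.

\begin{cor}
Let $(\bar x,\bar z)$ be a KKT pair of an equality constrained problem at which $\nabla^2\mathscr L(\bar x,\bar z)$ is singular, and let the columns of $B$ form a basis of its kernel. Let $E$ be an orthogonal matrix such that all maximal minors of $EB$ are nonzero. Then the distance to the set of KKT pairs is bounded by a multiple of $\|\nabla\mathscr L(x,z)\|$ near $(\bar x,\bar z)$ if and only if the equations $E\nabla\mathscr L(x,z)=0$ are quasi-normal at $(\bar x,\bar z)$ in the classical sense.
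\end{cor}

\end{document}
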